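\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{\textbf{Sharp block RIP conditions for signal recovery on almost every support}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad
Mixed $l_2/l_1$ minimization stably recovers all block $k$-sparse signals when $\delta_{tk}<\sqrt{(t-1)/t}$, and for $t\geq4/3$ this bound cannot be raised. We show that the obstruction is confined to very few supports. For every $t>0$, the weaker condition $\delta_{tk}<\sqrt{t/(t+1)}$ gives stable and robust recovery of all signals on all but a fraction $(k/M)^{\gamma k}$ of the supports, where $\gamma>0$ is a constant. Here the $M$ blocks have bounded length and $\log^2M\ll k\ll M$. If the columns within each block are orthonormal, the condition relaxes to $\delta_{tk}<\min\{1,(t+\sqrt{t^2+4t})/2\}$, so that $\delta_{k/2}<1$ suffices. The estimate also holds inside every sufficiently large set of blocks, and examples show that in this form both conditions are sharp.

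\medskip
\noindent\textbf{Keywords}\quad
block sparsity $\cdot$ block restricted isometry property $\cdot$ null space property $\cdot$ random support $\cdot$ mixed $l_2/l_1$ minimization

\medskip
\noindent\textbf{Mathematics Subject Classification}\quad 94A12 $\cdot$ 94A20 $\cdot$ 90C25

\section{Introduction}\label{intro}
Compressed sensing is concerned with reconstructing a signal $x\in\R^N$ from measurements
\begin{align}\label{model}
y=Ax+z,
\end{align}
where $A\in\R^{n\times N}$ has fewer rows than columns and $z$ is noise. For sparse $x$ the standard method is $l_1$ minimization, and the standard hypothesis is the restricted isometry property (RIP) of Cand\`es and Tao \cite{CT}. The conditions that guarantee recovery of all $k$-sparse signals are known. Cai and Zhang \cite{CZ} proved that $\delta_{tk}<\sqrt{(t-1)/t}$ is sufficient, and sharp for $t\geq4/3$. Zhang and Li \cite{ZL} obtained the sharp condition $\delta_{tk}<t/(4-t)$ for $0<t<4/3$.

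In many applications the nonzero entries come in groups \cite{EM,EKB}. Split $x$ into consecutive blocks $x[1],\ldots,x[M]$ of lengths $d_1,\ldots,d_M$, and call $x$ block $k$-sparse if at most $k$ blocks are nonzero. Write $\|x\|_{2,1}=\sum_i\|x[i]\|_2$ and $\|x\|_{2,\infty}=\max_i\|x[i]\|_2$. Such signals are reconstructed by the mixed $l_2/l_1$ minimization
\begin{align}\label{prog}
\min_{x}\|x\|_{2,1}\quad\text{subject to}\quad\|y-Ax\|_2\leq\varepsilon,
\end{align}
whose analysis rests on the following notion of Eldar and Mishali \cite{EM}.

\begin{Definition}[block RIP]
For a positive integer $s$, the block restricted isometry constant $\delta_s$ of $A$ is the least $\delta\geq0$ such that
$$(1-\delta)\|x\|_2^2\leq\|Ax\|_2^2\leq(1+\delta)\|x\|_2^2$$
for every block $s$-sparse $x$. For other $s>0$ we put $\delta_s=\delta_{\lceil s\rceil}$.
\end{Definition}

The first recovery condition for \eqref{prog} was $\delta_{2k}<\sqrt2-1$ \cite{EM}, which Lin and Li \cite{LL} raised to $0.4931$. Chen and Li \cite{CL} carried the method of \cite{CZ} over to blocks. Their main theorem says that if $t>1$, $\delta_{tk}<\sqrt{(t-1)/t}$ and $\|z\|_2\leq\varepsilon$, then every solution $\widehat x$ of \eqref{prog} obeys
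\begin{align}\label{old}
\|\widehat x-x\|_2\leq C_1\varepsilon+C_2\frac{\|x[T^c]\|_{2,1}}{\sqrt k},
\end{align}
where $T$ indexes the $k$ largest blocks of $x$ and $x[T^c]$ is the rest of $x$. They also proved sharpness for $t\geq4/3$. Huang, Wang, Wang and Zhang \cite{HWWZ} established the block version of the sharp bound $t/(4-t)$. More recently, R.~Y.~Zhang \cite{Z} showed that the same two curves govern the vector and matrix Lasso.

A guarantee for \eqref{prog} beyond these curves must leave out some signals. The closest results of that kind are the average case analyses of Tropp \cite{Tr} and of Barg, Mazumdar and Wang \cite{BMW}, and for blocks that of Bajwa, Duarte and Calderbank \cite{BDC}. They take both the support and the signs at random, and they impose incoherence conditions on $A$. Eldar and Rauhut \cite{ER} treat multichannel signals with random coefficients. For Gaussian matrices, Stojnic \cite{St} studied the recovery of all signals on one fixed block support.

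In this paper the matrix is fixed and the values of the signal are arbitrary. We prove that \eqref{old} holds for all $T$ outside an exponentially small family as soon as
\begin{align}\label{new}
\delta_{tk}<\sqrt{\frac{t}{t+1}},\qquad t>0 .
\end{align}
Thus the bound $\sqrt{(t-1)/t}$ of \cite{CL} need only be imposed at order $(t-1)k$ instead of $tk$. If $A$ has \emph{orthonormal blocks}, meaning that the columns within each block are orthonormal, a still weaker condition is enough. The table compares the bounds on $\delta_{tk}$.
\begin{center}
\begin{tabular}{l|cccc}
 & $t=1/4$ & $t=1/2$ & $t=1$ & $t=2$\\ \hline
every support \cite{CL,HWWZ} & $0.067$ & $0.143$ & $0.333$ & $0.707$\\
almost every support & $0.447$ & $0.577$ & $0.707$ & $0.816$\\
the same, orthonormal blocks & $0.640$ & $1$ & $1$ & $1$
\end{tabular}
\end{center}
The result requires bounded block lengths and $C\log^2M\leq k\leq M/C$ for a large constant $C$. It includes ordinary sparsity, where all $d_i=1$. The exceptional supports remain rare inside every set of at least $Ck$ blocks, and for this property both of our conditions are sharp.

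The proof draws a random member of the exceptional family and reveals its blocks one at a time. If the family were large, the next block would be hard to predict, and this lets us build a dual certificate as a martingale. The block RIP is used to estimate the variances of the martingale from a sample of only $o(k)$ blocks of the support. This is why the order drops by $k$. Several ingredients are borrowed: inexact dual certificates \cite{G,CP}, block orthogonal matching pursuit \cite{EKB}, the robust null space property \cite{FR}, exponential supermartingales of the type in \cite{FGL}, and the computation of entropy along a random ordering \cite{Ra}. The examples use the $l_1$ quotient property of Gaussian matrices \cite{W}, which we reprove with the constant we need.

Section \ref{pre} contains notation and lemmas. The recovery theorem and its sharpness are proved in Section \ref{main}, and Section \ref{con} concludes.

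\section{Preliminaries}\label{pre}
For $S\subset\{1,\ldots,M\}$, the vector $x[S]\in\R^N$ agrees with $x$ on the blocks in $S$ and vanishes elsewhere. Supports are always sets of block indices. Fix $t>0$, $0<\delta<1$, an integer $d\geq1$ and a parameter $0<\eta<1$. We assume $M\geq2$, $d_i\leq d$ and $\delta_{tk}\leq\delta$, and put
$$G=A^{\top}A,\qquad s=\lceil tk\rceil,\qquad \kappa=(1-\delta)^{-1/2},\qquad m=\lceil\sqrt k\log M\rceil .$$
Two settings are treated together:
\begin{align}\label{mu}
\mu=\begin{cases}
\delta^2/(1-\delta^2)&\text{in Setting I, where $A$ is arbitrary},\\
\delta^2/(1+\delta)&\text{in Setting II, where $A$ has orthonormal blocks}.
\end{cases}
\end{align}
A \emph{constant}, including one implied by $O(\cdot)$, depends only on $t,\delta,d,\eta$. We say that \emph{$k$ is large} if $k/\log^2M$ exceeds a suitable constant. The symbol $o(\cdot)$ refers to $k/\log^2M\to\infty$, uniformly in everything except $t,\delta,d,\eta$. In particular $m=o(k)$.

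In each block choose an $\eta$-net of the unit sphere with at most $D=\lceil(3/\eta)^d\rceil$ points. These points, viewed as vectors in $\R^N$, are called \emph{atoms}, and $\cA$ is the set of all atoms. For every $v\in\R^N$ and every $j$, some atom $w$ in block $j$ satisfies
\begin{align}\label{net}
\langle w,v\rangle\geq(1-\eta)\|v[j]\|_2 .
\end{align}

We use three standard estimates, in which $r\geq0$.
\begin{description}
\item[{\rm(P1)}] If $g$ is a standard Gaussian vector and $f$ is a seminorm with $f\leq\sigma\|\cdot\|_2$, then $|f(g)-(\E f(g)^2)^{1/2}|\leq\sigma(1+r)$ with probability at least $1-2e^{-r^2/2}$. This combines Gaussian concentration with the Poincar\'e inequality \cite[Theorems 5.6 and 3.20]{BLM}.
\item[{\rm(P2)}] If $Y$ is a sum of independent variables in $[0,1]$, or the sum of a sample drawn without replacement from numbers in $[0,1]$, then $\Prob(Y\leq(1-\theta)\E Y)\leq e^{-\theta^2\E Y/2}$ for $0<\theta<1$ \cite[Theorems 1 and 4]{H}.
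\item[{\rm(P3)}] If $\Gamma$ is a $p\times q$ standard Gaussian matrix, then with probability at least $1-2e^{-r^2/2}$ all unit vectors $u$ satisfy $|\|\Gamma u\|_2-\sqrt p|\leq\sqrt q+r$ \cite[Theorem II.13]{DS}.
\end{description}

The first lemma records well known consequences of the block RIP.

\begin{Lemma}\label{basic}
Let $h\in\R^N$.
\begin{description}
\item[{\rm(a)}] $\|h\|_2\leq\kappa\big(\|Ah\|_2+2\|h\|_{2,1}/\sqrt s\big)$.
\item[{\rm(b)}] If $h$ is block $rs$-sparse for an integer $r$, then $\|Ah\|_2^2\leq2r\|h\|_2^2$.
\item[{\rm(c)}] If $h$ is supported in $S$ and $|S|\leq s$, then $\|(Gh)[S]-h\|_2\leq\delta\|h\|_2$, that is,
$$\|(Gh)[S]\|_2^2\leq2\|Ah\|_2^2-(1-\delta^2)\|h\|_2^2 .$$
\end{description}
\end{Lemma}
\begin{proof}
Arrange the blocks of $h$ by decreasing norm into groups $T_0,T_1,\ldots$ of size $s$, the last possibly smaller. Then $\sum_{i\geq1}\|h[T_i]\|_2\leq q$, where $q=\|h\|_{2,1}/\sqrt s$. Hence $\sqrt{1-\delta}\,\|h[T_0]\|_2\leq\|Ah\|_2+\sqrt{1+\delta}\,q$ and $\|h\|_2\leq\|h[T_0]\|_2+q$. Since $\sqrt{1+\delta}+\sqrt{1-\delta}\leq2$, this gives (a). For (b), split $h$ into $r$ disjoint block $s$-sparse pieces and use the Cauchy--Schwarz inequality. Part (c) holds because the principal submatrix of $G$ on $S$ has its eigenvalues in $[1-\delta,1+\delta]$.
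\end{proof}

Next we attach to each atom a certificate that involves boundedly many blocks.

\begin{Lemma}\label{local}
There is a constant integer $B$ such that the following holds for large $k$. For each atom $a$, lying in block $i$, there are a set $S_a\ni i$ and a vector $x_a$ supported in $S_a$ such that, with $b_a=(Gx_a)[S_a]$ and $c_a=(Gx_a)[S_a^c]$:
\begin{description}
\item[{\rm(a)}] $|S_a|\leq B$, and each index $j$ belongs to $S_a$ for at most $B$ atoms $a$;
\item[{\rm(b)}] $\|Ax_a\|_2^2=\langle a,x_a\rangle\leq\|x_a\|_2\leq\kappa^2$;
\item[{\rm(c)}] $b_a[i]=a[i]$, $\|b_a-a\|_2\leq\delta$ and $\|c_a\|_{2,\infty}\leq\eta$;
\item[{\rm(d)}] $c_a=c_a'+c_a''$, where $\|c_a'\|_2\leq\kappa$ and $\|c_a''\|_{2,\infty}\leq\nu:=\kappa\sqrt{2/(tk)}$.
\end{description}
In Setting II one can take $x_a=a$, and we do so.
\end{Lemma}
\begin{proof}
Let $p=\lceil2\kappa^2/\eta^2\rceil+1$ and $\tau=\eta/(\kappa^2\sqrt p)$. Join two indices $j\neq l$ when the corresponding block $G_{jl}$ of $G$ has spectral norm greater than $\tau$. Let $S$ be a set of at most $s-1$ neighbours of $l$. By Lemma \ref{basic}(c), each coordinate vector $e$ of block $l$ has $\|(Ge)[S]\|_2\leq1$. Summing the squares over $e$ gives $|S|\tau^2\leq d$. So for large $k$ all degrees are at most $d/\tau^2$, and a ball of radius $p$ in this graph has at most $B_0=\lceil1+d/\tau^2\rceil^p$ vertices. We shall choose $S_a$ inside the ball of radius $p$ about $i$. Then (a) holds with $B=DB_0$. We may assume $s>p$ and $s\geq2B$.

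In Setting II, let $x_a=a$ and let $S_a$ consist of $i$ and its neighbours. Then (b) and (c) follow from $G_{ii}=I$, Lemma \ref{basic}(c) and $\tau\leq\eta$.

In Setting I we run orthogonal matching pursuit. For $S\ni i$ with $|S|\leq s$, let $x^S$ maximize $\Phi(x)=2\langle a,x\rangle-\|Ax\|_2^2$ among vectors supported in $S$. Then $(Gx^S)[S]=a$, and
$$(1-\delta)\|x^S\|_2^2\leq\|Ax^S\|_2^2=\langle a,x^S\rangle=\Phi(x^S)\leq\|x^S\|_2 .$$
Thus $0\leq\Phi(x^S)\leq\|x^S\|_2\leq\kappa^2$. Start from $S=\{i\}$. As long as some $j\notin S$ is such that $v=(Gx^S)[\{j\}]$ has $\|v\|_2>\eta$, add $j$ to $S$. Since
$$\Phi(x^S-v/2)=\Phi(x^S)+\|v\|_2^2-\|Av\|_2^2/4>\Phi(x^S)+\eta^2/2,$$
the procedure stops with $|S|\leq p$. Each added $j$ has a neighbour in the current $S$, for otherwise $\|v\|_2\leq\tau\|x^S\|_{2,1}\leq\tau\sqrt p\,\kappa^2=\eta$. Let $S_a$ and $x_a$ be the final $S$ and $x^S$. Then (a)--(c) hold, with $b_a=a$.

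For (d), let $S$ consist of $S_a$ and the $s-B$ largest blocks of $c_a$ (all of them, if there are fewer). By (b) and Lemma \ref{basic}(c),
\begin{align}\label{single}
\|(Gx_a)[S]\|_2^2&\leq2\|Ax_a\|_2^2-(1-\delta^2)\|x_a\|_2^2\notag\\
&\leq2\|x_a\|_2-(1-\delta^2)\|x_a\|_2^2\leq\frac1{1-\delta^2}\leq\kappa^2 .
\end{align}
Take $c_a'=c_a[S]$. Every remaining block of $c_a$ has squared norm at most $\kappa^2/(s-B)\leq\nu^2$.
\end{proof}

By part (a) and the Cauchy--Schwarz inequality, vectors $v_a$ supported in $S_a$ and indexed by distinct atoms satisfy
\begin{align}\label{overlap}
\Big\|\sum_av_a\Big\|_2^2\leq B\sum_a\|v_a\|_2^2 .
\end{align}
The next lemma says that only $O(k)$ atoms have a noticeable effect on any given $O(k)$ blocks.

\begin{Lemma}\label{few}
For every constant $R\geq1$ there is a constant $R'$ such that, for large $k$ and $|J|\leq Rk$, at most $R'k$ atoms satisfy $\|c_a[J]\|_2>\eta$.
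\end{Lemma}
\begin{proof}
Let $g$ be supported in $J$ and let $I$ be a set of $k$ atoms. The vector $\sum_{a\in I}x_a$ is block $Bk$-sparse. By \eqref{overlap} and Lemma \ref{basic}(b), there is a constant $K$ with
$$\sum_{a\in I}\langle g,c_a\rangle=\Big\langle Ag,A\sum_{a\in I}x_a\Big\rangle-\Big\langle g,\sum_{a\in I}b_a\Big\rangle\leq K\sqrt k\,\|g\|_2 .$$
Put $K_1=K\sqrt{2Rd+1}$. It follows that, for each $g$, fewer than $k$ atoms $a$ satisfy both
\begin{align}\label{both}
\|g\|_2^2\leq(2Rd+1)k\quad\text{and}\quad\langle g,c_a\rangle>K_1 .
\end{align}
Now let $g$ be standard Gaussian on the coordinates of $J$, and suppose $\|c_a[J]\|_2>\eta$. With a constant positive probability, the component of $g$ along $c_a[J]$ lies in $(K_1/\eta,K_1/\eta+1)$. Independently, with probability at least $1/2$, the orthogonal part has squared norm at most $2Rdk$. For $k\geq(K_1/\eta+1)^2$ these events imply \eqref{both}. So \eqref{both} has probability at least a constant $q>0$ for each such atom. Taking expectations shows that there are at most $k/q$ of them.
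\end{proof}

The following lemma is the key tool, and it is where the value of $\mu$ enters.

\begin{Lemma}\label{key}
Let $\lambda=\sqrt{\mu/t}+\eta$ and let $a_1,\ldots,a_m$ be atoms in distinct blocks. For $w\in\cA$ put
$$\widehat V_w=\frac km\sum_{l=1}^m\langle w,c_{a_l}''\rangle^2 .$$
There is a constant $R_0$ such that, for large $k$,
$$\sum_{w\in\cA}\exp\Big(-\frac{\lambda^2}{2\widehat V_w}\Big)\leq R_0k,$$
where terms with $\widehat V_w=0$ are read as zero.
\end{Lemma}
\begin{proof}
Put $\lambda_1=\lambda-2\eta/3$ and $\lambda_2=\lambda-\eta/3$, so that $t\lambda_1^2>\mu$. Let $g\in\R^m$ be standard Gaussian and define
$$\xi=\sqrt{\frac km}\sum_{l=1}^mg_lx_{a_l},\qquad U=\bigcup_{l=1}^mS_{a_l},\qquad H=\{j\notin U:\|(G\xi)[j]\|_2>\lambda_1\}.$$
Then $|U|\leq Bm$, and $r:=s-Bm=(t+o(1))k$. By \eqref{overlap}, $\|\xi\|_2\leq\kappa^2\sqrt{Bk/m}\,\|g\|_2$. Since $\log M=o(m)$, (P1) shows that any seminorm $f$ of $g$ with $f\leq2\|\xi\|_2$ satisfies
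\begin{align}\label{conc}
f=(\E f^2)^{1/2}+o(\sqrt k)\quad\text{with probability at least }1-2/M .
\end{align}
We claim that for some constant $K$,
\begin{align}\label{claim}
\Prob(|H|>Kk)\leq4/M .
\end{align}

In Setting I, consider the quadratic form
$$f^2=2\|A\xi\|_2^2-(1-\delta^2)\|\xi\|_2^2-\|(G\xi)[U]\|_2^2 .$$
Lemma \ref{basic}(c), applied on $U\cup S$, gives $\|(G\xi)[S]\|_2^2\leq f^2$ whenever $S\subset U^c$ and $|S|\leq r$. In particular the form is nonnegative, so $f$ is a seminorm, and $f\leq2\|\xi\|_2$. By \eqref{single} and $\|(Gx_{a_l})[U]\|_2\geq1$,
$$\E f^2\leq k\Big(\frac1{1-\delta^2}-1\Big)=\mu k .$$
On the event \eqref{conc}, $|H|\geq r$ would imply $r\lambda_1^2\leq(\mu+o(1))k$, which is false for large $k$. This proves \eqref{claim} with $K=t+1$.

In Setting II we have $\E\|\xi\|_2^2=\E\|A\xi\|_2^2=k$. So with probability at least $1-4/M$, both $\|\xi\|_2^2$ and $\|A\xi\|_2^2$ equal $(1+o(1))k$. Suppose that this happens and $|H|>Kk$, where $K\geq t+1$. For $j\in H$ choose a unit vector $w_j$ in block $j$ with $\langle Aw_j,A\xi\rangle>\lambda_1$. Let $\bar w$ be the mean of the $w_j$, and let $\omega$ be the mean of $\langle Aw_j,Aw_{j'}\rangle$ over pairs $j\neq j'$. As $\|Aw_j\|_2=1$ and $\|A\bar w\|_2\geq\lambda_1/\|A\xi\|_2$,
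$$\omega=\frac{|H|\,\|A\bar w\|_2^2-1}{|H|-1}\geq\frac{\lambda_1^2-1/K-o(1)}k .$$
Let $\beta=t\lambda_1/\delta$. Apply the upper RIP bound to $\beta\xi+\sum_{j\in S}w_j$ and average over all $r$-element sets $S\subset H$. This gives
$$\beta^2\|A\xi\|_2^2+2\beta r\lambda_1+r+r(r-1)\omega\leq(1+\delta)(\beta^2\|\xi\|_2^2+r).$$
Dividing by $k$, we get $2\beta t\lambda_1+t^2(\lambda_1^2-1/K)\leq\delta(\beta^2+t)+o(1)$. With our value of $\beta$ this yields
$$t\lambda_1^2\leq\frac{\delta^2}{1+\delta}+\frac tK+o(1).$$
Since $t\lambda_1^2>\mu$, this is false for a suitable constant $K$ and large $k$. So \eqref{claim} holds in both settings.

Outside $U$ we have $G\xi=Y'+Y''$, where
$$Y'=\sqrt{\frac km}\sum_lg_lc_{a_l}',\qquad Y''=\sqrt{\frac km}\sum_lg_lc_{a_l}'' .$$
If $\|Y''[j]\|_2>\lambda_2$, then $j\in U\cup H$ or $\|Y'[j]\|_2>\eta/3$. Since $\E\|Y'\|_2^2\leq\kappa^2k$, the expected number of such $j$ is at most $Bm+Kk+4+9\kappa^2k/\eta^2=O(k)$. Each block has at most $D$ atoms, so
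$$\sum_{w\in\cA}\Prob\big(\langle w,Y''\rangle>\lambda_2\big)=O(k).$$
Here $\langle w,Y''\rangle$ is a centred Gaussian variable of variance $\widehat V_w$. Because $\lambda>\lambda_2$, we have $\inf_{u\geq0}e^{\lambda^2u^2/2}\,\Prob(g_1>\lambda_2u)>0$, and the lemma follows.
\end{proof}

The last lemma is needed only for the examples.

\begin{Lemma}\label{gauss}
Let $0<\theta<1$ and $K>0$. There are $s_0$ and $K'$, depending only on $\theta$ and $K$, with the following property. For all integers $s\geq s_0$ and $1\leq n_1\leq Ks$ there exist $P\in\R^{n_1\times M_1}$ and $Q\in\R^{n_2\times M_1}$, with $n_2<M_1\leq K's$, such that:
\begin{description}
\item[{\rm(a)}] $\|Pu\|_2\leq\|u\|_2$ and $|\|Qu\|_2-\|u\|_2|\leq\theta\|u\|_2$ for all $s$-sparse $u$;
\item[{\rm(b)}] every column of $P$ has norm at most $\theta$;
\item[{\rm(c)}] for each $v\in\R^{n_1}$ there is $u$ with $Pu=v$, $Qu=0$ and $\|u\|_1\leq(1+\theta)\sqrt s\,\|v\|_2$.
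\end{description}
\end{Lemma}
\begin{proof}
For a large integer $\ell$ let $n_2=\ell^4s$ and $M_1=s\lceil e^{\ell^2/2}\rceil$. Let $\Gamma$ be an $(n_1+n_2)\times M_1$ standard Gaussian matrix, with $\Gamma_1$ its first $n_1$ rows and $\Gamma_2$ the others. Each of the following three events has probability tending to $1$ as $\ell\to\infty$, uniformly in $s$ and $n_1$.

First, all $s$-sparse unit vectors $u$ satisfy
$$\|\Gamma_1u\|_2\leq(\sqrt K+\ell+2)\sqrt s,\qquad\big|\|\Gamma_2u\|_2-\ell^2\sqrt s\big|\leq(\ell+2)\sqrt s,$$
and hence $\|\Gamma u\|_2\leq2\ell^2\sqrt s$. This follows from (P3) with $r=(\ell+1)\sqrt s$, since $\binom{M_1}se^{-r^2/2}\leq(2e^{1-\ell})^s$.

Second, all columns of $\Gamma_1$ have norm at most $(\sqrt K+3)\sqrt s+\ell$. This follows from (P3) with $r=\ell+2\sqrt s$, since $M_1e^{-r^2/2}\leq2e^{-2\ell}$.

Third, fix a $1/(2\ell^2)$-net of the unit sphere of $\R^{n_1+n_2}$ with at most $(6\ell^2)^{2\ell^4s}$ points. Then for every net point $v_0$, at least $s$ entries of $\Gamma^\top v_0$ exceed $\ell-1$. Indeed, the number of such entries is binomial with mean at least
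$$\frac{M_1}{2\sqrt{2\pi}}e^{-(\ell-1/2)^2/2}\geq\frac{se^{\ell/2}}6 .$$
By (P2) it is less than $s$ with probability at most $\exp(-se^{\ell/2}/48)$, and a union bound applies.

Fix $\Gamma$ in all three events. Given a unit vector $v$, take a nearest net point $v_0$, and let $u$ equal $1/s$ on $s$ of the entries just found and zero elsewhere. Then
$$\|\Gamma^\top v\|_\infty\geq\langle v,\Gamma u\rangle\geq\ell-1-\frac{\|\Gamma u\|_2}{2\ell^2}\geq\ell-2 .$$
By separation, the image under $\Gamma$ of the $l_1$ unit ball contains the Euclidean ball of radius $\ell-2$. Put
$$P=\frac{\Gamma_1}{(\sqrt K+\ell+2)\sqrt s},\qquad Q=\frac{\Gamma_2}{\ell^2\sqrt s}.$$
Then (a), (b) and (c) hold with $\theta$ replaced by $(\ell+2)/\ell^2$, by $(\sqrt K+3)/\ell+s^{-1/2}$ and by $(\sqrt K+4)/(\ell-2)$, respectively. It remains to take $\ell$ and $s_0$ large.
\end{proof}

\section{Main results}\label{main}
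We first prove the recovery guarantee and then show that its hypothesis cannot be weakened. The condition $\mu<t$, with $\mu$ as in \eqref{mu}, reads
\begin{align}\label{cond}
\delta<\sqrt{\frac t{t+1}}\ \ \text{in Setting I},\qquad\delta<\frac{t+\sqrt{t^2+4t}}2\ \ \text{in Setting II}.
\end{align}

\begin{Theorem}\label{t1}
Let $t>0$ and $0<\delta<1$ satisfy \eqref{cond}, let $d\geq1$, and fix $\rho$ with $\max\{\delta,\sqrt{\mu/t}\}<\rho<1$. There are $\gamma=\gamma(t,\delta,\rho)>0$ and $C=C(t,\delta,\rho,d)$ with the following property. Suppose that all blocks have length at most $d$, that $k\geq C\log^2M$, and that $A$ satisfies $\delta_{tk}\leq\delta$ (and has orthonormal blocks in Setting II). Then there is a family $\cE$ of $k$-element subsets of $\{1,\ldots,M\}$ such that:
\begin{description}
\item[{\rm(1)}] For every $\Omega\subset\{1,\ldots,M\}$ with $|\Omega|\geq Ck$,
\begin{align}\label{count}
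\#\{T\in\cE:T\subset\Omega\}\leq\Big(\frac k{|\Omega|}\Big)^{\gamma k}\binom{|\Omega|}k .
\end{align}
\item[{\rm(2)}] For every $k$-element set $T\notin\cE$, every $x\in\R^N$ and every $z$ with $\|z\|_2\leq\varepsilon$, each solution $\widehat x$ of \eqref{prog} with data \eqref{model} obeys
\begin{align}\label{err}
\|\widehat x-x\|_2\leq\Big(2\kappa+\frac{16\kappa^2}{(1-\rho)\sqrt t}\Big)\varepsilon+\frac{4\kappa(1+\rho)}{(1-\rho)\sqrt t}\cdot\frac{\|x[T^c]\|_{2,1}}{\sqrt k},
\end{align}
where $\kappa=(1-\delta)^{-1/2}$.
\end{description}
\end{Theorem}

\begin{proof}
Let $\cE$ consist of the $k$-element sets $T$ for which the robust null space inequality
\begin{align}\label{nsp}
\|h[T]\|_{2,1}\leq\rho\|h[T^c]\|_{2,1}+2\kappa\sqrt k\,\|Ah\|_2
\end{align}
fails for some $h\in\R^N$.

Part (2) is routine. Let $T\notin\cE$ and $h=\widehat x-x$. Then $\|Ah\|_2\leq2\varepsilon$, and $\|\widehat x\|_{2,1}\leq\|x\|_{2,1}$ gives $\|h[T^c]\|_{2,1}\leq\|h[T]\|_{2,1}+2\|x[T^c]\|_{2,1}$. Together with \eqref{nsp} this yields
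$$\|h\|_{2,1}\leq\frac{2(1+\rho)\|x[T^c]\|_{2,1}+8\kappa\sqrt k\,\varepsilon}{1-\rho},$$
and \eqref{err} follows from Lemma \ref{basic}(a).

For part (1), put
$$\lambda=\sqrt{\frac\mu t}+\eta,\quad\Lambda=\frac\lambda{(1-\eta)^2}+\eta,\quad\rho_1=\max\{\delta+5\eta,\Lambda+3\eta\},\quad\zeta=\frac{18\kappa\eta}{\sqrt t}.$$
Choose $\eta=\eta(t,\delta,\rho)$ so small that
\begin{align}\label{eta}
\rho_1+\zeta\leq\rho(1-6\eta-\zeta),\qquad\sqrt3+9\eta\leq2(1-6\eta-\zeta).
\end{align}
In particular $\Lambda<\rho_1<1$. Set $\gamma=\eta^4$. Fix $\Omega$, write $L=|\Omega|/k$ and $\cE_\Omega=\{T\in\cE:T\subset\Omega\}$, and suppose that \eqref{count} fails. We derive a contradiction when $k$ is large and $L$ exceeds a constant.

\medskip
\emph{Step 1. A random exceptional support.}
For each $T\in\cE_\Omega$ fix a vector $h_T$ violating \eqref{nsp}. For each $i\in T$ use \eqref{net} to fix an atom $a(T,i)$ in block $i$ with
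\begin{align}\label{sign}
\langle a(T,i),h_T\rangle\geq(1-\eta)\|h_T[i]\|_2 .
\end{align}
Choose $T$ uniformly from $\cE_\Omega$, list its elements in a uniformly random order $i_1,\ldots,i_k$, and put $a_l=a(T,i_l)$. Let $\cF_l$ be the $\sigma$-field generated by $a_1,\ldots,a_l$, and write $\E_l$ for conditional expectation given $\cF_l$. The sequence $(a_1,\ldots,a_k)$ is uniformly distributed on $k!\,|\cE_\Omega|$ values, and $k!\binom{|\Omega|}k\geq(|\Omega|/e)^k$. So the chain rule for the Shannon entropy $\mathsf H$ gives
\begin{align}\label{entropy}
\sum_{l=1}^k\mathsf H(a_l\mid\cF_{l-1})\geq k\log\frac{|\Omega|}e-\gamma k\log L .
\end{align}
Let $\cA_\Omega$ be the set of atoms in the blocks of $\Omega$, and let $\Omega^+=\bigcup_{a\in\cA_\Omega}S_a$. Then $|\Omega^+|\leq BD|\Omega|$.

\medskip
\emph{Step 2. A stopped martingale.}
Let $R\geq1$ be a constant, to be fixed in Step 3. We define vectors $u_l\in\R^N$, sets $W_l\subset\cA_\Omega$ and variables $\chi_l\in\{0,1\}$ recursively. For $l\leq m$ put $u_l=0$, $W_l=\emptyset$ and $\chi_l=0$. For $m<l\leq k$ define
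\begin{align*}
J_l&=S_{a_1}\cup\cdots\cup S_{a_{l-1}}\cup\{j:\|u_{l-1}[j]\|_2>\Lambda\},\\
F_l&=J_l\cup\{j\in\Omega^+:\|u_{l-1}[j]\|_2>2\eta\}\cup\{j:\Prob(j\in S_{a_l}\mid\cF_{l-1})>\eta/k\}.
\end{align*}
Let $W_l$ consist of the atoms $a\in\cA_\Omega$ for which $S_a$ meets $F_l$, together with, in case $|J_l|\leq Rk$, those for which $\|c_a[J_l]\|_2>\eta$. These three sets are $\cF_{l-1}$-measurable. Call step $l$ \emph{accepted}, and put $\chi_l=1$, if $|J_l|\leq Rk$ and $a_l\notin W_l$. Otherwise put $\chi_l=0$. For a random vector $X$ write
$$\Delta_lX=\chi_lX-\E_{l-1}(\chi_lX),$$
and set
$$u_l=u_{l-1}+\Delta_l\big(c_{a_l}[J_l^c]\big).$$
At step $l$ the blocks in $J_l$ do not move, and by Lemma \ref{local}(c) the others move by at most $2\eta$. Hence
\begin{align}\label{uinf}
\|u_k\|_{2,\infty}\leq\Lambda+2\eta .
\end{align}
If step $l$ is accepted and $j\in S_{a_l}$, then $\|u_{l-1}[j]\|_2\leq2\eta$, and block $j$ never moves after step $l$. Hence
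\begin{align}\label{usmall}
\|u_k[j]\|_2\leq4\eta\qquad(\chi_l=1,\ j\in S_{a_l}).
\end{align}
Moreover, the sets $S_{a_l}$ of the accepted steps are pairwise disjoint, since $S_{a_l}$ avoids $J_l$.

\medskip
\emph{Step 3. Few blocks of $u_l$ are large.}
The estimates of this step hold for any value of $R$. The splitting $c_a=c_a'+c_a''$ induces $u_l=u_l'+u_l''$. Martingale differences are orthogonal, so $\E\|u_l'\|_2^2\leq\kappa^2k$.

Fix an atom $w$, in block $j$ say. Form $\widehat V_w$ from $a_1,\ldots,a_m$ as in Lemma \ref{key}, and put
$$v_w=\max\Big\{\widehat V_w,\frac{\lambda^2}{2\log M}\Big\},\qquad q_w=e^{-\lambda^2/(2v_w)},\qquad V_w=\sum_{r=1}^k\langle w,c_{a_r}''\rangle^2 .$$
The variables $v_w$ and $q_w$ are $\cF_m$-measurable. By Lemma \ref{key}, for every outcome,
\begin{align}\label{qsum}
q_w\geq\frac1M,\qquad\sum_{w\in\cA}q_w\leq R_0k+D .
\end{align}
The variable $V_w$ depends only on $T$. Given $T$, the atoms $a_1,\ldots,a_m$ form a sample without replacement, and $\widehat V_w$ has mean $V_w$. The event $(1-\eta)V_w>v_w$ requires both $V_w>\lambda^2/(2\log M)$ and $\widehat V_w<(1-\eta)V_w$. Apply (P2), conditionally on $T$, to the numbers $\langle w,c_{a_r}''\rangle^2/\nu^2\in[0,1]$. Since $k\nu^2$ is a constant and $m\geq\sqrt k\log M$, for large $k$ we get
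\begin{align}\label{sample}
\Prob\big((1-\eta)V_w>v_w\big)\leq\exp\Big(-\frac{\eta^2\lambda^2m}{4k\nu^2\log M}\Big)\leq\frac1M .
\end{align}

Let $X_r=\chi_r\mathbf 1_{\{j\notin J_r\}}\langle w,c_{a_r}''\rangle$. Then
$$\langle w,u_l''\rangle=\sum_{m<r\leq l}(X_r-\E_{r-1}X_r),\qquad|X_r|\leq\nu,\qquad\sum_{r>m}X_r^2\leq V_w .$$
For $0<\alpha\leq1$ put $\beta=(1-\eta)\alpha\lambda/v_w$. For large $k$ we have $\beta\nu\leq2\nu(\log M)/\lambda\leq\eta$. Since $\log(1+p)\geq p-p^2/(2(1-\eta))$ for $|p|\leq\eta$,
$$\E_{r-1}\exp\Big(\beta X_r-\frac{\beta^2X_r^2}{2(1-\eta)}\Big)\leq1+\beta\E_{r-1}X_r\leq e^{\beta\E_{r-1}X_r}.$$
Therefore
$$\exp\Big(\beta\langle w,u_l''\rangle-\frac{\beta^2}{2(1-\eta)}\sum_{m<r\leq l}X_r^2\Big),\qquad l\geq m,$$
is a supermartingale that starts at $1$. If $\langle w,u_l''\rangle>\alpha\lambda/(1-\eta)$ and $(1-\eta)V_w\leq v_w$, its value is at least $e^{\alpha^2\lambda^2/(2v_w)}=q_w^{-\alpha^2}$. Markov's inequality given $\cF_m$, together with \eqref{sample} and \eqref{qsum}, shows that
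$$\Prob\Big(\langle w,u_l''\rangle>\frac{\alpha\lambda}{1-\eta}\Big)\leq\E q_w^{\alpha^2}+\frac1M\leq2\,\E q_w^{\alpha^2}.$$
We sum this over the atoms in a fixed set $S$ of blocks. By \eqref{net}, \eqref{qsum}, H\"older's inequality and the bound on $u_l'$,
\begin{align}\label{tail}
\E\,\#\Big\{j\in S:\|u_l[j]\|_2>\frac{\alpha\lambda}{(1-\eta)^2}+\eta\Big\}\leq\frac{\kappa^2k}{\eta^2}+2(D|S|)^{1-\alpha^2}(R_0k+D)^{\alpha^2}.
\end{align}

First take $\alpha=1$ and $S=\{1,\ldots,M\}$. This gives $\E|J_l|\leq R_1k$ for a constant $R_1\geq1$ that does not depend on $R$. We now fix $R=R_1/\eta^2$, so that
\begin{align}\label{Jbig}
\Prob(|J_l|>Rk)\leq\eta^2 .
\end{align}
Next take $\alpha=\eta$ and $S=\Omega^+$. The threshold in \eqref{tail} is then below $2\eta$, so the second set in the definition of $F_l$ has expected size $O(kL^{1-\eta^2})$. The third set has at most $Bk/\eta$ elements, because $|S_{a_l}|\leq B$. By Lemmas \ref{local}(a) and \ref{few}, $|W_l|\leq B|F_l|+R'k$. Hence there is a constant $R_2$ with
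\begin{align}\label{Wsize}
\E|W_l|\leq R_2L^{-\eta^2}|\Omega| .
\end{align}

\medskip
\emph{Step 4. Most steps are accepted.}
Give weight $L^{\eta^2}$ to the atoms of $W_l$ and weight $1$ to the other atoms of $\cA_\Omega$. By \eqref{Wsize}, the total weight $\Sigma_l$ satisfies $\E\Sigma_l\leq(D+R_2)|\Omega|$. Dividing the weights by $\Sigma_l$ gives an $\cF_{l-1}$-measurable probability vector $\pi_l$. The inequalities of Gibbs and Jensen yield
$$\mathsf H(a_l\mid\cF_{l-1})\leq-\E\log\pi_l(a_l)\leq\log\big((D+R_2)|\Omega|\big)-\eta^2(\log L)\,\Prob(a_l\in W_l).$$
Summing over $l$ and comparing with \eqref{entropy}, we obtain
$$\sum_{l=1}^k\Prob(a_l\in W_l)\leq k\,\frac{\gamma\log L+\log(e(D+R_2))}{\eta^2\log L}\leq2\eta^2k,$$
provided that $L^\gamma\geq e(D+R_2)$. Let $Z=\{i_l:\chi_l=0\}$. With \eqref{Jbig} and $m\leq\eta^2k$, this gives
\begin{align}\label{Z}
\E|Z|\leq4\eta^2k .
\end{align}

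\medskip
\emph{Step 5. The dual certificate.}
With all sums running over $m<l\leq k$, define
$$\psi=\sum_l\Delta_l(Ax_{a_l}),\qquad\varphi=\sum_l\Delta_l\big(c_{a_l}[J_l]\big),\qquad\bar b=\sum_l\E_{l-1}(\chi_lb_{a_l}).$$
Since $Gx_a=b_a+c_a$, we have
\begin{align}\label{cert}
A^\top\psi=v+\varphi,\qquad\text{where}\quad v=\sum_l\chi_lb_{a_l}-\bar b+u_k .
\end{align}
We know that $\|Ax_a\|_2\leq\kappa$, and that $\|c_{a_l}[J_l]\|_2\leq\eta$ at accepted steps. By orthogonality of martingale differences, $\E\|\psi\|_2^2\leq\kappa^2k$ and $\E\|\varphi\|_2^2\leq\eta^2k$. Divide these two inequalities and \eqref{Z} by their right-hand sides and add them. We find an outcome for which
\begin{align}\label{outcome}
\|\psi\|_2^2\leq3\kappa^2k,\qquad\|\varphi\|_2^2\leq3\eta^2k,\qquad|Z|\leq12\eta^2k .
\end{align}
Fix this outcome, and with it $T$ and $h=h_T$.

For every $j$ we have $\Prob(\chi_l=1,\,j\in S_{a_l}\mid\cF_{l-1})\leq\eta/k$, since this probability vanishes when $j\in F_l$. As $\|b_a\|_{2,\infty}\leq1$, it follows that $\|\bar b\|_{2,\infty}\leq\eta$. Now use \eqref{uinf}, \eqref{usmall}, Lemma \ref{local}(c) and the disjointness noted in Step 2. They give
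$$\|v[i_l]-a_l[i_l]\|_2\leq5\eta\quad(i_l\in T\setminus Z),\qquad\|v[j]\|_2\leq\rho_1\quad(j\in T^c\cup Z).$$
Hence, by \eqref{sign} and $\|h[Z]\|_{2,1}\leq\sqrt{|Z|}\,\|h\|_2$,
$$\langle v,h\rangle\geq(1-6\eta)\|h[T]\|_{2,1}-\rho_1\|h[T^c]\|_{2,1}-2\sqrt{|Z|}\,\|h\|_2 .$$
On the other hand, $\langle v,h\rangle=\langle\psi,Ah\rangle-\langle\varphi,h\rangle$ by \eqref{cert}. Using \eqref{outcome} and $2\sqrt{12}+\sqrt3<9$, we arrive at
$$(1-6\eta)\|h[T]\|_{2,1}\leq\rho_1\|h[T^c]\|_{2,1}+\sqrt3\,\kappa\sqrt k\,\|Ah\|_2+9\eta\sqrt k\,\|h\|_2 .$$
By Lemma \ref{basic}(a), the last term is at most $9\eta\kappa\sqrt k\,\|Ah\|_2+\zeta\|h\|_{2,1}$. Thus
$$(1-6\eta-\zeta)\|h[T]\|_{2,1}\leq(\rho_1+\zeta)\|h[T^c]\|_{2,1}+(\sqrt3+9\eta)\kappa\sqrt k\,\|Ah\|_2 .$$
In view of \eqref{eta}, the vector $h_T$ satisfies \eqref{nsp}, contrary to its choice. This proves (1).
\end{proof}

\begin{Remark}
Let $M\geq Ck$ and take $\Omega=\{1,\ldots,M\}$. On all but a fraction $(k/M)^{\gamma k}$ of the supports, every signal is recovered exactly from noiseless data and stably from noisy data. A single support already makes up a fraction at least $(k/(eM))^k$, so the estimate has the right form. If the blocks have equal length and the column blocks of $A$ are permuted at random, then for any fixed $x$ the bound \eqref{old} holds with probability at least $1-(k/M)^{\gamma k}$.
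\end{Remark}

\begin{Remark}
Suppose $\delta_s\leq\delta$. The theorem of \cite{CL} covers $k<(1-\delta^2)s$. In the regime of Theorem \ref{t1}, recovery on almost every support extends to any fixed ratio $k/s$ below $(1-\delta^2)/\delta^2$, and below $(1+\delta)/\delta^2$ for orthonormal blocks. The last number exceeds $2$ for every $\delta<1$.
\end{Remark}

\begin{Remark}
Some restriction on the block length is necessary. Let $t\geq4/3$ and $\delta>\sqrt{(t-1)/t}$, and let $k$ and $M/k$ be large. For each $k$-element set $T$, the example of \cite{CZ,CL} gives a matrix with $M$ scalar columns and $\delta_{tk}\leq\delta$ that fails on a signal supported in $T$. Take the direct sum of these $\binom Mk$ matrices, and let block $j$ consist of their $j$th columns. Then $\delta_{tk}\leq\delta$, and recovery fails on every support.
\end{Remark}

The next theorem shows that both bounds in \eqref{cond} are sharp. Just above them, recovery can fail for every signal on every support inside an arbitrarily large set $\Omega$.

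\begin{Theorem}\label{t2}
In either setting, let $t>0$ and $0<\delta<1$ satisfy $\mu>t$, and let $d$ and $L$ be positive integers. There is $C'=C'(t,\delta,d,L)$ such that for all sufficiently large $k$ the following exist: a matrix $A$ with $M\leq C'k$ blocks of length $d$, orthonormal in Setting II, with $\delta_{tk}\leq\delta$, and a set $\Omega$ of $Lk$ blocks, such that every $x$ whose support is a $k$-element subset of $\Omega$ has these properties.
\begin{description}
\item[{\rm(1)}] For $y=Ax$ and $\varepsilon=0$, the signal $x$ is not a solution of \eqref{prog}.
\item[{\rm(2)}] For $y=Ax+z$ and $\|z\|_2\leq\varepsilon$, the solutions of \eqref{prog} stay bounded away from $x$ as $\varepsilon\to0$.
\end{description}
\end{Theorem}

\begin{proof}
Choose $0<\delta'<\delta$ whose value $\mu'$ in \eqref{mu} still exceeds $t$. Put $p=1-\delta'^2$ in Setting I and $p=1$ in Setting II. For a small $\theta>0$, take $P$ and $Q$ from Lemma \ref{gauss} with $s=\lceil tk\rceil$, $n_1=Lkd$ and $K=Ld/t$. Let $M=Lk+M_1$, and let $\Omega$ index the first $Lk$ blocks. Write a vector of $\R^{Md}$ as $(v,u,w)$, where $v\in\R^{n_1}$ holds the blocks of $\Omega$, $u\in\R^{M_1}$ holds the first coordinates of the other blocks, and $w$ holds the remaining coordinates. Define
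$$A_0(v,u,w)=\Big(\sqrt p\,\big(v+\sqrt{\mu'}Pu\big),\ Qu,\ w\Big).$$

If $(v,u,w)$ is block $s$-sparse, then $u$ is $s$-sparse, so $\sqrt{\mu'}\|Pu\|_2=\omega\|u\|_2$ for some $0\leq\omega\leq\sqrt{\mu'}$. The quantity $p\|v+\sqrt{\mu'}Pu\|_2^2+\|u\|_2^2$ therefore lies between the values at $(\|v\|_2,\pm\|u\|_2)$ of the quadratic form with matrix
$$\begin{pmatrix}p&p\omega\\p\omega&1+p\omega^2\end{pmatrix}.$$
This matrix has determinant $p$ and a trace that increases with $\omega$, so its eigenvalues lie between those for $\omega=\sqrt{\mu'}$. The latter are $1\pm\delta'$ in Setting I and $(1+\delta')^{\pm1}$ in Setting II, and all of them belong to $[1-\delta',1+\delta']$. With Lemma \ref{gauss}(a), every block $s$-sparse $h$ satisfies
$$(1-\theta)^2(1-\delta')\|h\|_2^2\leq\|A_0h\|_2^2\leq(1+\theta)^2(1+\delta')\|h\|_2^2 .$$

In Setting I take $A=A_0$. In Setting II, the columns of $A_0$ within each block are orthogonal, and those belonging to $v$ and $w$ have norm $1$. Since $\mu'<1$, those belonging to $u$ have norms in $[1-\theta,1+2\theta]$ by Lemma \ref{gauss}(a),(b). Let $A$ be obtained by normalizing these columns. In both settings $\delta_{tk}\leq\delta$ once $\theta$ is small.

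Let $x$ have support $T\subset\Omega$ with $|T|=k$. Define $\sigma\in\R^{n_1}$ by $\sigma[i]=x[i]/\|x[i]\|_2$ for $i\in T$ and $\sigma[i]=0$ otherwise, so that $\|\sigma\|_2=\sqrt k$. Apply Lemma \ref{gauss}(c) to $\sigma/\sqrt{\mu'}$, and in Setting II multiply the entries of the solution by the corresponding column norms. We obtain $h=(-\sigma,u,0)$ with $Ah=0$ and
$$\|u\|_1\leq(1+\theta)(1+2\theta)\sqrt{\frac{sk}{\mu'}}<k .$$
The last inequality holds for small $\theta$ and large $k$, because $s/k\to t<\mu'$. For $0<\tau\leq\min_{i\in T}\|x[i]\|_2$,
$$\|x+\tau h\|_{2,1}=\|x\|_{2,1}-\tau(k-\|u\|_1).$$
The vector $x+\tau h$ is feasible whenever $x$ is. So every solution of \eqref{prog} satisfies $\|\widehat x-x\|_{2,1}\geq\tau(k-\|u\|_1)>0$, whatever the value of $\varepsilon$. This proves (1) and (2).
\end{proof}

\begin{Remark}
For $L\geq C$ and large $k$, these examples meet all the size conditions of Theorem \ref{t1}. Hence that theorem is false under any larger bound in \eqref{cond}. In Setting II with $t\geq1/2$ it already covers every $\delta<1$. The examples use a proper subset $\Omega$ of the blocks, and we do not claim that \eqref{cond} is optimal if \eqref{count} is required only for $\Omega=\{1,\ldots,M\}$.
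\end{Remark}

\section{Conclusion}\label{con}
The condition $\delta_{tk}<\sqrt{(t-1)/t}$ is forced by an exponentially small family of supports. For bounded blocks and $C\log^2M\leq k\leq M/C$, mixed $l_2/l_1$ minimization remains stable and robust on all other supports under $\delta_{tk}<\sqrt{t/(t+1)}$. For orthonormal blocks it does so under $\delta_{tk}<\min\{1,(t+\sqrt{t^2+4t})/2\}$. Both results hold for every $t>0$, and both bounds are sharp for the property that exceptional supports are rare in every large set of blocks. The constant $C$ produced by the proof is very large, so the result is asymptotic in nature. It remains open whether $\log^2M$ can be replaced by $\log M$, and what the exact threshold is when the support is drawn uniformly from all blocks.

\end{document}
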